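\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,bm}

\newcommand{\bv}{\bm{b}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\alg}{\mathrm{Alg}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\mG}{\mathrm{G}}
\newcommand{\mC}{\mathrm{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Price of Composition in Fair Sponsored Search:\\ A Short Analysis and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birmpas, Celli, Colini-Baldeschi and Leonardi follow a Generalized Second Price (GSP) auction with a fair division scheme and compensate the advertisers who are moved down. They state that equilibria retain a fraction $1/(2(2+\beta))$ of the truthful GSP welfare under round robin, and $1/8$ under envy-cycle elimination. We give a short analysis under the conditions that their argument uses: bidders do not overbid and can bid half their value, GSP prices do not exceed effective bids, ties are broken consistently, the majority group wins the first GSP slot, and the minority group loses no value overall. For the round robin order analysed in their proofs, we obtain their lower bound whenever $\beta\le 1/2$. If the platform has no expected deficit, we obtain $1/6$ for every scheme, which covers $\beta=1$ and envy-cycle elimination. Without that condition these two claims are false, as is the claim for the order in their pseudocode. Over instances with finite bid sets, the exact worst-case fractions in these cases are $1/8$ for round robin and $1/12$ for envy-cycle elimination.
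\end{abstract}

\section{Introduction}

An advertising platform may want small businesses to remain visible when they compete with large ones, and it may want to achieve this without replacing its auction. Birmpas \emph{et al.}~\cite{BCCL} propose to run GSP, redistribute the slots between a majority and a minority group, and compensate every advertiser who ends up in a worse position. Redistribution by round robin gives the $\beta$-Fair GSP mechanism, and redistribution by envy-cycle elimination gives GSP-EFX.

Their main result concerns the \emph{price of composition}, which compares the welfare at a Bayesian coarse correlated equilibrium with that of GSP under truthful bids. Theorems~7 and~8 of~\cite{BCCL} state that it is $1/(2(2+\beta))$ for $\beta$-Fair GSP and $1/8$ for GSP-EFX. These are written as equalities and argued as lower bounds. The argument proves an efficiency theorem for each scheme, turns it into a smoothness property, and then bounds the sum of the utilities by the welfare. That last step is valid exactly when the platform has no expected deficit, which the compensations do not guarantee.

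\paragraph{Original contributions}
We reduce the analysis to one quantity, the declared value of the GSP allocation minus the net revenue. Our results are for non-overbidding equilibria, under the conventions on bids, prices and ties of Section~\ref{sec:prelim}.
\begin{itemize}
\item If there is no expected deficit, two lines of accounting replace the efficiency theorems and give $1/6$ for \emph{every} re-allocation rule. This equals the stated bound for $\beta=1$ and exceeds the one for GSP-EFX. No fairness property is used.
\item Two round robin orders appear in~\cite{BCCL}. For the one analysed in its proofs, and under its two assumptions on the groups, we prove the bound $1/(2(2+\beta))$ for every admissible $\beta<1$, with or without a deficit.
\item In the other cases, the same assumptions give $1/8$ for round robin and $1/12$ for GSP-EFX. One family of instances with finite bid sets shows that both constants are exact.
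\end{itemize}
Thus we do not prove the two theorems as printed, because they are false. Each stated lower bound is either proved, or refuted and replaced by the best possible one. All our guarantees hold against the optimal welfare, a comparison that costs a further factor of $2$ in~\cite{BCCL}. The equilibrium step is the known half-value deviation~\cite{LP,CKK,ECLS}. Appendix~\ref{app:related} credits the ideas we borrow, and Appendix~\ref{app:proofs} contains all proofs.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$ and $z^+=\max\{z,0\}$.

\paragraph{Sponsored search framework}
There are $m\ge2$ slots and $n$ bidders. The bidders form a majority group $h$ and a minority group $\ell$, each with at least $m$ members. Bidder $i$ has group $g(i)$, value $v_i\ge0$, and a finite set $\B_i$ of nonnegative bids whose maximum is at least her largest possible value. Group $w$ has a quality factor $\gamma_w$ and click-through rates $\alpha_{1,w}\ge\dots\ge\alpha_{m,w}\ge0$. We call $a_{j,w}=\gamma_w\alpha_{j,w}$ the \emph{rate} of slot $j$ for $w$. Bidders who are not shown occupy null slots $j>m$ of rate $0$.

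\paragraph{GSP auction}
For $j=1,\dots,n$, GSP gives slot $j$ to the remaining bidder $\pi(j)$ with the largest \emph{effective bid} $a_{j,g(i)}b_i$. Let $t_j$ be this winning effective bid, with $t_{n+1}=0$. Bidder $\pi(j)$ pays the effective bid of $\pi(j+1)$ for slot $j$, and $\pi(n)$ pays $0$. Since $\pi(j+1)$ was available at step $j$ and rates are non-increasing,
\begin{equation}\label{eq:price}
t_{j+1}\le p^\mG_{\pi(j)}\le t_j .
\end{equation}
Our welfare guarantees use no other property of the prices.

\paragraph{Conventions}
The argument of~\cite{BCCL} relies on three conventions, which we adopt throughout.
\begin{enumerate}
\item The bid $v_i/2$ belongs to $\B_i$ for every possible value $v_i$.
\item The price above is a total payment. Equation~(1) of~\cite{BCCL} divides it by the winner's quality factor, as for a price per click, but the proof of Lemma~1 there needs the upper bound in~\eqref{eq:price}. The two formulas agree in our counterexample, where quality factors equal $1$.
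\item Ties are broken consistently. At each slot the bidders are totally ordered, and the order of two bidders does not depend on the bids of others. Within a group the order is the same at all slots, with higher bids first. For example, ties may be broken by bid and then by a fixed priority.
\end{enumerate}

\paragraph{Equilibria}
Values are drawn from a possibly correlated distribution with finite support. Quality factors may also be random, and bidders do not see them. A joint distribution of values and bids, with the given marginal on values, is a \emph{Bayesian coarse correlated equilibrium} (BCCE) if
\[
\expe[u_i(\bv)\mid v_i]\ge\expe[u_i(b_i',\bv_{-i})\mid v_i]
\qquad\text{for all $i$, $v_i$ and $b_i'\in\B_i$},
\]
where $u_i$ is the utility of bidder $i$. It is \emph{conservative} if $b_i\le v_i$ almost surely for all $i$.

\section{Group Fairness in GSP Auctions}

A \emph{composite mechanism} runs GSP and then re-allocates the slots. Let $x_i$ and $y_i$ be the rates of bidder $i$ before and after the re-allocation. Her \emph{loss}, payment and utility are
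\[
d_i=b_i(x_i-y_i)^+,\qquad p^\mC_i=p^\mG_i-2d_i,\qquad u_i=y_iv_i-p^\mC_i .
\]
The schemes of~\cite{BCCL} split $[m]$ into bundles $J_h,J_\ell$ and fill each bundle in the order of its group. Let $w_r$ be the $r$-th bidder of group $w$. The value of $w$ for a bundle $J=\{j_1<j_2<\cdots\}$ is
\[
V_w(J)=\sum_r a_{j_r,w}\,b_{w_r}.
\]
A group \emph{envies} the other if it values the other bundle strictly more than its own.

\paragraph{$\beta$-Fair GSP}
Here $\beta=1/\xi$ for a positive integer $\xi$. Slots go to the groups in one of two patterns:
\[
\text{\emph{block order}: } h^{\xi}\ell\,h^{\xi}\ell\cdots,
\qquad\qquad
\text{\emph{early order}: } h\,\ell\,h^{\xi}\ell\,h^{\xi}\ell\cdots .
\]
They coincide for $\beta=1$. In~\cite{BCCL}, the block order appears in the prose of Appendix~B and underlies the proof of Theorem~3. The early order appears in Section~3 and Algorithm~1. We treat both.

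\paragraph{GSP-EFX}
This mechanism uses envy-cycle elimination~\cite{LMMS}, with the envy parameter equal to $1$ as in the welfare analysis of~\cite{BCCL}. Start with $J_h=\{1\}$ and $J_\ell=\{2\}$. For $j=3,\dots,m$, first exchange the bundles if both groups envy. Then give slot $j$ to $\ell$ if $\ell$ envies, and to $h$ otherwise.

\section{Efficiency and Net Revenue}

Fix the bids and the quality factors. The declared values of the two allocations are $\alg^\mG=\sum_i x_ib_i=\sum_j t_j$ and $\alg^\mC=\sum_i y_ib_i$. Let $D$, $p^\mG$ and $p^\mC$ be the sums of the $d_i$, $p_i^\mG$ and $p_i^\mC$. A subscript $h$ or $\ell$ restricts a sum to that group. The quantity we track is the \emph{gap}
\[
\Gamma=\alg^\mG-p^\mC .
\]
Two bounds on it follow from the payment rule alone.

\begin{lemma}\label{lem:account}
Every composite mechanism satisfies $\Gamma\le 2\alg^\mC-2p^\mC$ and $\Gamma\le t_1+2D$.
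\end{lemma}

The first bound is enough when there is no deficit. To use the second, we need the two assumptions of~\cite{BCCL}.

\begin{assumption}\label{as:minority}
The minority group loses no value overall: $\alg^\mC_\ell\ge\alg^\mG_\ell$.
\end{assumption}

\begin{assumption}\label{as:first}
GSP gives slot $1$ to the majority group.
\end{assumption}

The majority can lose no more than its own value for the minority's bundle. This observation leads to the following estimates.

\begin{lemma}\label{lem:gap}
At any profile satisfying Assumptions~\ref{as:minority} and~\ref{as:first}, we have $\Gamma\le\kappa\,\alg^\mC$, where
\begin{enumerate}
\item[(i)] $\kappa=3$ for $\beta$-Fair GSP in either order;
\item[(ii)] $\kappa=5$ for GSP-EFX;
\item[(iii)] $\kappa=1+\beta$ for the block order with $\beta\le1/2$, and $\kappa=1$ for the block order with $\beta\le1/4$.
\end{enumerate}
\end{lemma}

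\section{Price of Composition}

Let $SW^\mC=\sum_i y_iv_i$ be the welfare of the composite mechanism. Let $SW^\mG$ be the welfare of GSP under truthful bids, and let $\opt\ge SW^\mG$ be the largest welfare of any assignment.

\begin{definition}
The \emph{price of composition} is the infimum of $\expe[SW^\mC]/\expe[SW^\mG]$ over all instances and all conservative BCCE in which Assumptions~\ref{as:minority} and~\ref{as:first} hold almost surely.
\end{definition}

The gap enters through the following inequality, which allows payments of either sign.

\begin{lemma}\label{lem:dev}
Every BCCE of a composite mechanism satisfies $\expe[\opt]\le2\,\expe[SW^\mC+\Gamma]$.
\end{lemma}

Substituting the bounds on $\Gamma$ gives our welfare guarantees.

\begin{theorem}\label{thm:main}
Under the conventions of Section~\ref{sec:prelim}, a conservative BCCE satisfies $\expe[SW^\mC]\ge\rho\,\expe[\opt]$ in each of the following cases.
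\begin{enumerate}
\item[(a)] If $\expe[p^\mC]\ge0$, then $\rho=1/6$ for every composite mechanism.
\item[(b)] If Assumptions~\ref{as:minority} and~\ref{as:first} hold almost surely, then $\rho=1/(2(2+\beta))$ for $\beta$-Fair GSP in block order with $\beta\le1/2$. For $\beta\le1/4$ one may take $\rho=1/4$.
\item[(c)] If Assumptions~\ref{as:minority} and~\ref{as:first} hold almost surely, then $\rho=1/8$ for $\beta$-Fair GSP in either order, and $\rho=1/12$ for GSP-EFX.
\end{enumerate}
\end{theorem}

The constants in (c) are smaller than those stated in~\cite{BCCL}, and this cannot be avoided.

\begin{theorem}\label{thm:tight}
Under the conventions of Section~\ref{sec:prelim}, the price of composition of $\beta$-Fair GSP in early order is exactly $1/8$ for every $\beta$. This includes the block order with $\beta=1$. The price of composition of GSP-EFX is exactly $1/12$. Both values are approached by instances with unit quality factors in which Assumptions~\ref{as:minority} and~\ref{as:first} hold at every bid profile.
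\end{theorem}

In these instances many bidders take turns collecting compensation near the top of the page. Each earns slightly more this way than she would by buying one of the many low slots, so those slots are wasted.

\section{Discussion and Future Works}

Compensation affects equilibrium welfare as well as the platform's budget. When the GSP revenue covers it, a constant guarantee holds whatever the re-allocation. When it does not, the subsidy can sustain worse equilibria. We leave two questions open. The first is the exact price of composition of the block order for $\beta\le1/2$. The second concerns bid sets. Theorem~\ref{thm:tight} uses finite sets that differ between bidders, as the model of~\cite{BCCL} permits, and we do not determine the constants when every real bid is available.

\begin{thebibliography}{99}
\bibitem{AEIT} R.~Abebe, A.~Eck, C.~Ikeokwu, and S.~Taggart. An algorithmic introduction to savings circles. arXiv:2203.12486, 2022.
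\bibitem{BCCL} G.~Birmpas, A.~Celli, R.~Colini-Baldeschi, and S.~Leonardi. Fair equilibria in sponsored search auctions: The advertisers' perspective. In \emph{IJCAI}, pages 95--101, 2022. Extended version: arXiv:2107.08271.
\bibitem{CKK} I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, M.~Kyropoulou, B.~Lucier, R.~Paes Leme, and \'E.~Tardos. Bounding the inefficiency of outcomes in generalized second price auctions. \emph{Journal of Economic Theory}, 156, 2015. arXiv:1201.6429.
\bibitem{CMSW} R.~Colini-Baldeschi, J.~Mestre, O.~Schrijvers, and C.~A. Wilkens. The ad types problem. arXiv:1907.04400, 2019.
\bibitem{ECLS} H.~Elzayn, R.~Colini-Baldeschi, B.~Lan, and O.~Schrijvers. Equilibria in auctions with ad types. arXiv:2103.06177, 2021.
\bibitem{KST} T.~Kroll, G.~Sch\"afer, and A.~Tsikiridis. Tight liquid welfare guarantees for auctions with budgets. arXiv:2609.39532, 2026.
\bibitem{LMMS} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.
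\bibitem{LP} B.~Lucier and R.~Paes Leme. GSP auctions with correlated types. In \emph{EC}, 2011.
\bibitem{ST} V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013. arXiv:1211.1325.
\end{thebibliography}

\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Related Works}\label{app:related}

The closest work is~\cite{BCCL}, and we know of no other analysis of these mechanisms. Besides the model, we take three ideas from it. Compensating twice the loss protects a bidder who bids half her value. The GSP revenue covers all winning effective bids but the first. The block order leaves the majority a fraction $1/(1+\beta)$ of its value for the whole page.

The half-value deviation comes from the semi-smoothness analyses of Lucier and Paes Leme~\cite{LP} and Caragiannis \emph{et al.}~\cite{CKK}. Elzayn \emph{et al.}~\cite[Lemma~1 and Theorem~2]{ECLS} extend it to the ad types model~\cite{CMSW} through a monotonicity property of the greedy allocation. Lemma~\ref{lem:dev} is their argument applied to compensated payments, and we prove it in full. Keeping the revenue in the inequality follows Syrgkanis and Tardos~\cite{ST}.

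Abebe \emph{et al.}~\cite{AEIT} combine smoothness with rebates in the different setting of savings circles. Kroll \emph{et al.}~\cite{KST} give tight bounds for coarse correlated equilibria of GSP without re-allocation or compensation.

\section{Omitted Proofs}\label{app:proofs}

\subsection{The Welfare Guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:account}]
Summing~\eqref{eq:price} gives $\alg^\mG-t_1\le p^\mG\le\alg^\mG$. Since $2D=p^\mG-p^\mC$,
\[
2\alg^\mG\le2\alg^\mC+2D\le2\alg^\mC+\alg^\mG-p^\mC ,
\]
which rearranges to the first bound. For the second, $\Gamma=\alg^\mG-p^\mG+2D\le t_1+2D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Write $C_w=\alg^\mC_w=V_w(J_w)$. Let $e_j=a_{j,h}b_{h_j}$ for $j\le m$ and $e_j=0$ for $j>m$. This sequence is non-increasing, and $t_1=e_1$ by Assumption~\ref{as:first}. Put $H=\sum_je_j$ and $Q=\sum_{j\in J_\ell}e_j$.

Slot $j$ is among the first $j$ elements of any bundle containing it, so $V_h(J)\ge\sum_{j\in J}e_j$ for every $J$. Neither allocation places $h_r$ before slot $r$, so her loss is at most $e_r-y_{h_r}b_{h_r}$. Together with Lemma~\ref{lem:account} and Assumption~\ref{as:minority}, this gives
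\begin{equation}\label{eq:loss}
\Gamma\le e_1+2D_h+2D_\ell,\qquad D_h\le H-C_h\le Q\le V_h(J_\ell),\qquad D_\ell\le\alg^\mG_\ell\le C_\ell .
\end{equation}

\emph{(i)} Slot $1$ lies in $J_h$, and the $r$-th slot of $J_\ell$ comes after the $r$-th slot of $J_h$. Hence $e_1\le C_h$ and $V_h(J_\ell)\le C_h$, so $\Gamma\le3C_h+2C_\ell$.

\emph{(ii)} The inequalities $e_1\le V_h(J_h)$ and $V_h(J_\ell)\le2V_h(J_h)$ hold initially. They survive an exchange, which gives $h$ the bundle it prefers, and they survive an addition to $J_h$. A slot is added to $J_\ell$ only when $h$ does not envy, and it raises $V_h(J_\ell)$ by at most $e_1\le V_h(J_h)$. So they hold at the end, and $\Gamma\le5C_h+2C_\ell$.

\emph{(iii)} Now $J_\ell$ consists of the multiples of $\xi+1$. Put $P=\sum_{r\ge1}e_{r\xi+1}$. Since $(e_j)$ is non-increasing, $Q\le H/(\xi+1)$, and
\begin{equation}\label{eq:block}
Q\le P,\qquad e_1+\xi P\le H\le(1+\beta)(H-Q)\le(1+\beta)C_h .
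\end{equation}
Call bidder $i$ \emph{promoted} if $y_i>x_i$. By Assumption~\ref{as:minority}, $D_\ell$ is at most the sum of $y_ib_i$ over promoted minority bidders. If $\ell_r$ is promoted, GSP places her after slot $r(\xi+1)$. The first $r(\xi+1)$ GSP slots then hold at least $r\xi+1$ majority bidders. So $h_{r\xi+1}$ beats her for some slot $j$ with $r\xi+1\le j\le r(\xi+1)$, and
\begin{equation}\label{eq:promoted}
y_{\ell_r}b_{\ell_r}\le a_{j,\ell}\,b_{\ell_r}\le t_j\le e_{r\xi+1}.
\end{equation}
Thus $D_\ell\le\min\{P,C_\ell\}$. By~\eqref{eq:loss} and~\eqref{eq:block},
\begin{align*}
\Gamma&\le e_1+2P+(1-\beta)P+(1+\beta)C_\ell\le(1+\beta)(C_h+C_\ell)&&\text{if }\xi\ge3,\\
\Gamma&\le e_1+2Q+P+C_\ell\le H-Q+C_\ell\le C_h+C_\ell&&\text{if }\xi\ge4.
\end{align*}
It remains to treat $\xi=2$.

\textbf{Case 1:} $\ell_1$ is not promoted. Then~\eqref{eq:promoted} gives $D_\ell\le P'=e_5+e_7+\cdots$. We have $e_1+\frac72Q+\frac12P'\le\frac32H$, because on each triple of indices $3r-2,3r-1,3r$ the left side contributes at most
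\[
\tfrac12e_{3r-2}+4e_{3r}\le\tfrac32(e_{3r-2}+e_{3r-1}+e_{3r}).
\]
Therefore $\Gamma\le e_1+2Q+\frac12P'+\frac32C_\ell\le\frac32(H-Q+C_\ell)\le\frac32(C_h+C_\ell)$.

\textbf{Case 2:} $\ell_1$ is promoted. Then GSP places each $\ell_r$ in slot $r+3$ or later. The sequence $z_r=x_{\ell_r}b_{\ell_r}$, extended by zeros, is non-increasing. Both $z_r$ and $y_{\ell_r}b_{\ell_r}=a_{3r,\ell}b_{\ell_r}$ are at least $z_{3r-2}$, so
\[
D_\ell\le\sum_r(z_r-z_{3r-2})\le\tfrac23\alg^\mG_\ell\le\tfrac23C_\ell .
\]
By~\eqref{eq:block}, $\Gamma\le e_1+2P+\frac43C_\ell\le\frac32(C_h+C_\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Fix values, quality factors and bids $\bv$. We show that for every bidder $i$ and slot $j$,
\begin{equation}\label{eq:dev}
u_i(v_i/2,\bv_{-i})\ge\tfrac12a_{j,g(i)}v_i-t_j ,
\end{equation}
where $t_j$ refers to $\bv$. Use primes for the run in which $i$ bids $v_i/2$. By~\eqref{eq:price}, her utility in that run is
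\[
y_i'v_i+(x_i'-y_i')^+v_i-(p_i^\mG)'\ge\tfrac12x_i'v_i\ge0 .
\]
This proves~\eqref{eq:dev} if GSP gives her one of the first $j$ slots.

Suppose it does not. Let $R_r$ and $R'_r$ be the sets of bidders other than $i$ who remain before step $r$ of the two runs. Then $R'_r\subseteq R_r$ for $r\le j$, by induction. Indeed, if the original run selects a member of $R'_r$, she ranks first in $R'_r$, so the primed run selects her too. Hence the bidder who beats $i$ for slot $j$ in the primed run is available at step $j$ of the original run. So $t_j\ge a_{j,g(i)}v_i/2$, and~\eqref{eq:dev} holds again.

Sum~\eqref{eq:dev} over the pairs $(i,j)$ of an optimal assignment and take expectations. The deviation depends only on $v_i$, so the equilibrium condition gives
\[
\expe[SW^\mC-p^\mC]=\expe\Big[\sum_iu_i(\bv)\Big]\ge\expe\big[\tfrac12\opt-\alg^\mG\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
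Conservative bids satisfy $\alg^\mC\le SW^\mC$. So if $\expe[\Gamma]\le\kappa\,\expe[\alg^\mC]$, Lemma~\ref{lem:dev} gives $\rho=1/(2(1+\kappa))$. For (a), Lemma~\ref{lem:account} gives $\kappa=2$. For (b) and (c), take $\kappa$ from Lemma~\ref{lem:gap}.
\end{proof}

\subsection{The Matching Instances}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The lower bounds are Theorem~\ref{thm:main}(c). Let $k=2$ for the early order and $k=3$ for GSP-EFX, and fix $\delta\in(0,1)$. We construct equilibria whose welfare ratio tends to $1/(4k-\delta)$ as an integer $N$ grows.

\textbf{Instance.} There are $m=N$ slots, and $\gamma_h=\gamma_\ell=1$. Put
\[
\eps=(2k-\delta)/N,\qquad s=1-N^{-2},\qquad M=2kN+2,
\]
and let $S$ be a set of $N^2+k$ points in $(s,1)$. The rates are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Slot & $1$ & $2,\dots,k$ & $k+1$ & $k+2,\dots,N$\\
\midrule
Group $h$ & $1$ & $1$ & $\eps$ & $\eps$\\
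Group $\ell$ & $1$ & $0.95$ & $0.5$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Each group contains $N$ \emph{dummies}, with value $0$ and bid set $\{0\}$. The other bidders are listed below.
\begin{center}
\begin{tabular}{lcll}
\toprule
Bidders & Group & Value & Bid set\\
\midrule
$N$ regular bidders & $h$ & $1$ & $\{0,\frac12,1\}\cup S$\\
$N$ strong bidders & $h$ & $0$ or $2s$ & $\{0,s,2M\}$\\
$k$ anchors & $h$ & $1$ & $\{\frac12,1\}$\\
one giant & $h$ & $0$ or $M$ & $\{0,M/2,M\}$\\
$\ell_1$ & $\ell$ & $6\eps$ & $\{3\eps,6\eps\}$\\
$\ell_2$ & $\ell$ & $2\eps$ & $\{\eps,2\eps\}$\\
\bottomrule
\end{tabular}
\end{center}
Ties are broken by bid, and then by a fixed priority with dummies first and anchors last. With probability $N^{-2}$ the state is \emph{rare}: the giant and all strong bidders have positive value. Otherwise it is \emph{normal}: $k$ uniformly chosen strong bidders have value $2s$, while the other strong bidders and the giant have value $0$.

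\textbf{Bundles.} We show that the split of the slots does not depend on the bids. This is clear for round robin. In GSP-EFX, at step $3$ group $\ell$ envies and $h$ does not, so $J_\ell$ becomes $\{2,3\}$. Since $b_{\ell_1}\le6b_{\ell_2}$, we have $0.95(b_{\ell_1}+b_{\ell_2})\ge b_{\ell_1}+0.5\,b_{\ell_2}$. Hence $\ell$ never envies again, and $h$ receives all later slots. In both mechanisms $h$ holds slot $1$ and none of the slots $2,\dots,k$, and its $r$-th slot has index at most $2r$.

At every bid profile, the anchors ensure that GSP gives the first $k$ slots to $h$. So $\alg^\mG_\ell\le0.5\,b_{\ell_1}\le\alg^\mC_\ell$, and both assumptions hold.

\textbf{Bids.} Independently of the values, choose uniformly one of the $N^2$ \emph{windows} of $k+1$ consecutive points of $S$. Assign its points as bids, uniformly at random, to $k+1$ distinct regular bidders, called the \emph{leaders}. The other regular bidders bid $0$. Strong bidders and anchors bid half their value, and everyone else bids truthfully. Nobody overbids. Since~\eqref{eq:price} implies $p^\mC_i\le y_ib_i$, all utilities are nonnegative.

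A majority bidder who bids $0$ and is not a dummy ranks behind $N$ dummies and earns $0$. In the normal state, even after one deviation, at most $3k+2$ majority bids are positive and at most one exceeds $1$. GSP gives slots $1,\dots,k$ to the highest $k$ of them, slot $k+1$ to $\ell_1$, and the next slots to the rest. A positive majority bid of rank $r$ in its group therefore has
\begin{equation}\label{eq:rates}
(x,y)=(1,1)\ \text{ if }r=1,\qquad(1,\eps)\ \text{ if }2\le r\le k,\qquad(\eps,\eps)\ \text{ if }r>k .
\end{equation}

\textbf{Equilibrium.} We check every deviation, including overbids, for large $N$. A bidder whose value and bid are at most $1$ earns at most $3$, so the rare state contributes $O(N^{-2})$ to her expected utility.
\begin{itemize}
\item \emph{Regular bidders.} In the normal state, each leader of rank $2,\dots,k$ receives compensation at least $2s(1-\eps)$. Each has a GSP price of at most $1$, and the one of rank $k$ has a price of at most $6\eps$, because $\ell_1$ comes next. Together they earn at least
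\[
2(k-1)s(1-\eps)-(k-2)-6\eps=k-O(1/N).
\]
By symmetry, every regular bidder expects at least $k/N-O(N^{-2})$.

Bidding $0$ earns nothing. In the normal state, bidding $\frac12$ gives rank greater than $k$, just ahead of an anchor, and earns $\eps/2=(k-\delta/2)/N$. A fixed bid in $S\cup\{1\}$ lies in the window with probability $O(N^{-2})$. If it lies above the window, in the normal state it wins slot $1$ at a price above $s$. If it lies below, it has rank greater than $k$ and is followed by a strong bidder, so its price is $\eps s$. Such a bid earns $O(N^{-2})$ in expectation. No deviation is profitable.

\item \emph{Anchors.} In the normal state an anchor earns at least $\eps/2$, whereas bidding $1$ would earn at most $1-s=N^{-2}$.

\item \emph{Strong bidders and the giant, with value $0$.} The state is normal. A positive bid ranks either first or behind all leaders. By~\eqref{eq:rates} it receives no compensation, so it earns at most $0$.

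\item \emph{Strong bidders with value $2s$.} Bidding $0$ earns nothing. Bidding $2M$ wins slot $1$, and earns at most $2$ in the normal state and at most $2-M$ in the rare state. Weighted by the probability of having this value in each state, it earns at most $2k/N-(M-2)/N^2=0$.

\item \emph{The giant with value $M$.} Bidding $M/2$ changes nothing, and bidding $0$ earns nothing.

\item \emph{Minority bidders.} In either state and with either bid, $\ell_1$ wins GSP slot $k+1$ at the same price and is moved to slot $2$. Bidder $\ell_2$ has GSP rate $0$, pays nothing, and has a fixed final slot. Both are indifferent between their bids.
\end{itemize}
Dummies have no deviation. The distribution is therefore a conservative BCCE.

\textbf{Welfare.} In the normal state, slot $1$ yields $1$, and each of the $O(1)$ other bidders with a positive bid yields $O(\eps)$. The rare state has welfare $O(N)$ and probability $N^{-2}$. Hence $\expe[SW^\mC]\to1$.

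Under truthful bids in the normal state, GSP gives slots $1,\dots,k$ to strong bidders, slot $k+1$ to $\ell_1$, and the remaining slots to bidders of value $1$. Its welfare is $2ks+3\eps+(N-k-1)\eps$, and the rare state again contributes $O(1/N)$. Hence $\expe[SW^\mG]\to4k-\delta$. Letting $\delta\to0$ gives $1/8$ for $k=2$ and $1/12$ for $k=3$.
\end{proof}

\end{document}
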